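# A Short Proof of Rockafellar's Saddle Point Theorem for Discounted Convex Lagrange Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Hamiltonian system of a lower semicontinuous convex Lagrange problem on $R^n$ with discount rate $\rho$. Suppose that near a stationary point the Hamiltonian, which need not be differentiable, is $\alpha$-concave in the state and $\beta$-convex in the costate, with $\alpha,\beta>0$ and $\rho^2<4\alpha\beta$. Rockafellar proved that the solutions satisfying the transversality condition then fill out, locally, the graph of a homeomorphism, tend to the stationary point, and solve a dual pair of minimization problems. A short proof is given under the same hypotheses. One elementary estimate and one application of the Kakutani–Fan–Glicksberg theorem replace the duality theory and the limits in the horizon used originally. The sign of $\rho$ is unrestricted, so the corresponding results for negative time follow by a change of variables.

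## 1. Introduction

Let $L\colon R^n\times R^n\to(-\infty,+\infty]$ be a lower semicontinuous, proper convex function, and let $\rho$ be a real number. The Hamiltonian

$$H(x,p)=\sup_v\{v\cdot p-L(x,v)\} \tag{1.1}$$

is concave in $x$ and convex in $p$. It determines $L$ and the dual Lagrangian $M$ through

$$L(x,v)=\sup_p\{v\cdot p-H(x,p)\},\qquad M(p,s)=\sup_x\{x\cdot s+H(x,p)\}. \tag{1.2}$$

We write $(u,v)\in\partial H(x,p)$ when

$$H(x',p)\le H(x,p)+u\cdot(x'-x)\quad\text{for all }x'\in R^n, \tag{1.3}$$

$$H(x,p')\ge H(x,p)+v\cdot(p'-p)\quad\text{for all }p'\in R^n. \tag{1.4}$$

An *arc* is a locally absolutely continuous function, and a *solution* is a pair of arcs satisfying

$$(\rho p(t)-\dot p(t),\,\dot x(t))\in\partial H(x(t),p(t))\quad\text{a.e.} \tag{1.5}$$

Our subject is the behavior of this system near a stationary point $(\bar k,\bar q)$. Passing to the Hamiltonian $H(\bar k+x,\bar q+p)-H(\bar k,\bar q)-\rho\bar q\cdot x$ moves that point to the origin. We therefore assume

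$$H(x,0)\le H(0,0)=0\le H(0,p)\quad\text{for all }x,p. \tag{1.6}$$

Thus $L,H,M$ are the functions called $L_0,H_0,M_0$ in Rockafellar's paper [12]. The following hypothesis is in force throughout.

**Curvature Assumption.** *There are $\alpha>0$, $\beta>0$ and open convex neighborhoods $U,V$ of $0$ such that, on $U\times V$, the function $H$ is finite, $H(x,p)+\frac12\alpha|x|^2$ is concave in $x$, and $H(x,p)-\frac12\beta|p|^2$ is convex in $p$. In addition,*

$$\rho^2<4\alpha\beta. \tag{1.7}$$

This is the hypothesis of [12], without the requirement $\rho>0$. (Openness is arranged by taking interiors.)

Call a solution over $[0,+\infty)$ *transversal* if

$$e^{-\rho t}x(t)\cdot p(t)\to0\quad\text{as }t\to+\infty, \tag{1.8}$$

and let $K_+$ be the set of initial points of transversal solutions. Nothing in this definition keeps the solution bounded or inside $U\times V$. The main theorem of [12] is the following.

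**Theorem 1.** *The origin has arbitrarily small open neighborhoods $U_+\times V_+\subset U\times V$ with these properties. The set $K_+\cap(U_+\times V_+)$ is the graph of a homeomorphism of $U_+$ onto $V_+$. Exactly one transversal solution starts from each point of this graph, and it stays in the graph and tends to $(0,0)$.*

Its companion concerns the functionals

$$I(x)=\int_0^{\infty}L(x,\dot x)e^{-\rho t}\,dt,\qquad J(p)=\int_0^{\infty}M(p,\dot p-\rho p)e^{-\rho t}\,dt, \tag{1.9}$$

whose integrands are nonnegative by (1.2) and (1.6). Taking infima over all arcs, put

$$f_+(a)=\inf\{I(x)\mid x(0)=a\},\qquad g_+(b)=\inf\{J(p)\mid p(0)=b\}. \tag{1.10}$$

**Theorem 2.** *Let $U_+,V_+$ be any neighborhoods as in Theorem 1. Then $f_+$ and $g_+$ are finite and continuously differentiable on $U_+$ and $V_+$, respectively. For $(a,b)\in U_+\times V_+$,*

$$f_+(a)+g_+(b)\ge-a\cdot b, \tag{1.11}$$

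$$(a,b)\in K_+\iff f_+(a)+g_+(b)=-a\cdot b\iff b=-\nabla f_+(a)\iff a=-\nabla g_+(b). \tag{1.12}$$

*When these conditions hold, the components $x$ and $p$ of the transversal solution from $(a,b)$ are the unique minimizers in* (1.10).

Define $K_-,f_-,g_-$ in the same way over $(-\infty,0]$, with $t\to-\infty$ in (1.8). The next statement combines Theorems 1′ and 2′ of [12].

**Theorem 3.** *Theorems 1 and 2 hold for $K_-,f_-,g_-$ over $(-\infty,0]$, with limits taken as $t\to-\infty$ and with the minus signs on the right sides in* (1.11) *and* (1.12) *deleted. Also, $K_+\cap K_-=\{(0,0)\}$.*

The undiscounted case was treated by Rockafellar in [11], and Barbu [2] carried such results to Hilbert space, again by variational methods. The proof in [12] first extends $H$ so that the curvature assumption holds globally. It then applies the existence and duality theory of Bolza problems [10] on finite intervals, constructs minimizing arcs by dynamic programming, identifies two limits of the finite-horizon values, and passes conjugacy to the limit. We know of no earlier proof of Theorem 1 that avoids this variational route.

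Here the solutions are constructed directly. Near the origin, the product $x\cdot p$ increases along solutions at a rate at least proportional to $|x|^2+|p|^2$. The linear saddle $\dot x=-x$, $\dot p=p$ conserves this product. We can therefore use it to continue the system outside a small ball without losing the increase. The continued system is a bounded perturbation of the linear saddle, so a fixed point theorem gives a bounded solution on the whole half-line. An elementary estimate shows that this solution never leaves the ball. The same estimate gives convergence, continuity and the invariant neighborhoods.

Several ingredients are borrowed, although all are proved below. The monotonicity in Proposition 3, its use for uniqueness, the verification argument in Section 2, and the choice of invariant neighborhoods come from [12]. The product $x\cdot p$ is also the Lyapunov function of Cass and Shell [3]. Indefinite quadratic forms were used to find bounded solutions of ordinary differential equations by Cheresiz [4] and by Lagoda and Parasyuk [7]. Proposition 4, a quantitative form of Barbălat's lemma, is of the same kind as [7, Lemma 1]. The integral operator in Section 4 is that of Lyapunov and Perron. Fixed point arguments for differential inclusions go back to Lasota and Opial [8], and the closure argument that accompanies them is standard [1]. Our contribution is the continuation just described and the resulting proof.

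Apart from textbook convex analysis [9] and basic facts on weak convergence in Hilbert space, we use only the Kakutani–Fan–Glicksberg theorem [5, 6]: *a multifunction from a nonempty compact convex subset of a Hausdorff locally convex space into itself, with nonempty convex values and closed graph, has a fixed point.*

Section 2 deduces Theorem 2 from Theorem 1. Section 3 contains the estimates, and Section 4 completes the proof of Theorem 1. Theorem 3 is obtained in Section 5, and Section 6 records a by-product of the proof.

## 2. Subgradient Inequalities and Optimality

Fix a closed ball $B\subset U\times V$ with center at the origin and radius $r>0$. For $y\in R^n$, put $\omega(y)=|y|\min\{|y|,r\}$.

**Proposition 1.** *Let $(u,v)\in\partial H(x,p)$. Then $H(x,p)$ is finite. If $(x,p)\in U\times V$, then* (1.3) *and* (1.4) *are strict for all $x'\ne x$ and $p'\ne p$, and they hold with margins $\frac12\alpha|x'-x|^2$ and $\frac12\beta|p'-p|^2$ for $x'\in U$ and $p'\in V$. Furthermore,*

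$$-H(y,0)\ge\tfrac12\alpha\,\omega(y),\qquad H(0,y)\ge\tfrac12\beta\,\omega(y)\qquad\text{for all }y\in R^n. \tag{2.1}$$

*Proof.* Taking $x'=p'=0$ and using (1.6) gives $u\cdot x\le H(x,p)\le v\cdot p$. The margins are those of the usual subgradient inequality for a strongly convex function.

The gap in (1.3) is a convex function of $x'$ vanishing at $x$, so its quotient by $|x'-x|$ is nondecreasing along rays from $x$. This extends strictness from $U$ to $R^n$. For $(x,p)=(u,v)=(0,0)$, it extends the first bound in (2.1) from $|y|\le r$ to all $y$. The same reasoning applies to (1.4). ∎

Call an arc $y\colon[0,+\infty)\to R^n$ *tempered* if $e^{-\rho t}\omega(y(t))$ is summable.

**Proposition 2.** (a) *If $I(y)$ or $J(y)$ is finite, then $y$ is tempered.*

(b) *Along a solution over $[0,+\infty)$, the function $e^{-\rho t}x\cdot p$ is nondecreasing. If it is bounded above, then $x$ and $p$ are tempered. If the solution is transversal, then $I(x)+J(p)=-x(0)\cdot p(0)$.*

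(c) *If $y$ and $q$ are tempered and $q(t)\to0$, then $e^{-\rho t}y\cdot q$ is summable. In particular, it tends to $0$ along a sequence $t_k\to+\infty$.*

*Proof.* By (1.2), $L(y,\cdot)\ge-H(y,0)$ and $M(y,\cdot)\ge H(0,y)$. Hence (a) follows from (2.1).

Along a solution, (1.3) and (1.4) identify the maximizers in (1.2):

$$L(x,\dot x)=\dot x\cdot p-H(x,p),\qquad M(p,\dot p-\rho p)=x\cdot(\dot p-\rho p)+H(x,p). \tag{2.2}$$

The derivative of $e^{-\rho t}x\cdot p$ is therefore the sum of the two nonnegative integrands in (1.9). With (a), this proves (b).

For (c), note that $|y||q|\le\omega(y)+\omega(q)$ whenever $|q|\le r$. Indeed, the left side is at most $|y|^2+|q|^2$ if $|y|\le r$, and at most $r|y|$ otherwise. ∎

*Proof of Theorem 2, assuming Theorem 1.* Let $\Phi\colon U_+\to V_+$ be the homeomorphism. Fix $a\in U_+$, put $b=\Phi(a)$, and let $(x,p)$ be the transversal solution from $(a,b)$. It lies in $U\times V$ and tends to $(0,0)$. By Proposition 2, $x$ and $p$ are tempered and

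$$I(x)+J(p)=-a\cdot b. \tag{2.3}$$

Let $y$ be an arc with $I(y)<+\infty$. From (1.2), (1.3) and (2.2) we have, almost everywhere,

$$L(y,\dot y)\ge\dot y\cdot p-H(y,p)\ge\dot y\cdot p+y\cdot(\dot p-\rho p)-M(p,\dot p-\rho p).$$

By Proposition 1, the second inequality is strict where $y(t)\ne x(t)$. Multiply by $e^{-\rho t}$ and integrate over $[0,t_k]$, with $t_k$ as in Proposition 2(c). In the limit,

$$I(y)+J(p)\ge-y(0)\cdot b,\quad\text{strictly unless }y=x. \tag{2.4}$$

Likewise, if $J(q)<+\infty$, then

$$M(q,\dot q-\rho q)\ge x\cdot(\dot q-\rho q)+H(x,q)\ge x\cdot(\dot q-\rho q)+\dot x\cdot q-L(x,\dot x),$$

which gives

$$I(x)+J(q)\ge-a\cdot q(0),\quad\text{strictly unless }q=p. \tag{2.5}$$

Comparison with (2.3) shows that $x$ and $p$ are the unique minimizers in (1.10). It also shows that $f_+(a)+g_+(b)=-a\cdot b$, and that for all $a',b'\in R^n$,

$$f_+(a')+g_+(b)\ge-a'\cdot b,\qquad f_+(a)+g_+(b')\ge-a\cdot b'. \tag{2.6}$$

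Since $\Phi$ is onto $V_+$, (1.11) follows.

For $a,a'\in U_+$, the first inequality in (2.6), used at both points, yields

$$-\Phi(a)\cdot(a'-a)\le f_+(a')-f_+(a)\le-\Phi(a')\cdot(a'-a).$$

As $\Phi$ is continuous, $f_+$ is continuously differentiable with $\nabla f_+=-\Phi$. In the same way, $\nabla g_+=-\Phi^{-1}$.

Finally, suppose equality holds in (1.11) at some $(a,b)\in U_+\times V_+$. By (2.6), $a$ minimizes $f_+(a')+a'\cdot b$ over $a'$, so $b=-\nabla f_+(a)$. This completes (1.12). ∎

## 3. Comparison of Solutions

Write $z=(x,p)$ and put (1.5) in the form $\dot z\in F(z)$, where

$$F(z)=\{(v,\rho p-u)\mid(u,v)\in\partial H(z)\}.$$

On $B$, the multifunction $F$ has nonempty convex values and compact graph. Indeed, subgradients exist at points of $U\times V$ [9, Theorem 23.4], and $H$ is Lipschitz on compact subsets of $U\times V$ [9, Theorem 35.1], which bounds them. The graph is closed because $H$ is continuous on $U\times V$ and, by convexity, (1.3) and (1.4) need only be tested for $x'\in U$, $p'\in V$. Fix $N\ge r$ such that

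$$|\xi|+|z|\le N\quad\text{for }z\in B,\ \xi\in F(z).$$

For $\xi=(\xi_1,\xi_2)$, let $[z,\xi]=p\cdot\xi_1+x\cdot\xi_2$, so that $(d/dt)\,x\cdot p=[z,\dot z]$ along any arc. By (1.7), there is $\sigma>0$ with

$$\alpha|x|^2+\rho\,x\cdot p+\beta|p|^2\ge\sigma|z|^2\quad\text{for all }z. \tag{3.1}$$

The symbol $\Delta$ denotes a primed quantity minus the unprimed one.

**Proposition 3.** *If $\xi\in F(z)$ and $\xi'\in F(z')$, then*

$$[\Delta z,\Delta\xi]\ge\rho\,\Delta x\cdot\Delta p, \tag{3.2}$$

*strictly if $z\in U\times V$ and $z'\ne z$. If both points lie in $U\times V$, then*

$$[\Delta z,\Delta\xi]\ge\sigma|\Delta z|^2. \tag{3.3}$$

*Proof.* Write (1.3) and (1.4) at $z$ tested against $z'$, and at $z'$ tested against $z$. These four inequalities bound $H(x,p')$ and $H(x',p)$ on both sides, so all terms are finite. Combining them cancels the values of $H$ and leaves $\Delta v\cdot\Delta p-\Delta u\cdot\Delta x\ge0$, which is (3.2).

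Proposition 1 gives the strictness. When both points lie in $U\times V$, it improves the lower bound $0$ to $\alpha|\Delta x|^2+\beta|\Delta p|^2$. Now apply (3.1). ∎

The next estimate will be used twice: for a difference of solutions, and for a solution of the continued system.

**Proposition 4.** *Let $z=(x,p)$ be a bounded arc over $[0,+\infty)$, and let $\ell,\gamma>0$. Suppose that $|\dot z|\le\ell$ and $(d/dt)\,x\cdot p\ge\gamma|z|^2$ almost everywhere. Then $z(t)\to0$, and for all $t\ge0$,*

$$\frac{\gamma}{3\ell}|z(t)|^3\le-x(t)\cdot p(t)\le-x(0)\cdot p(0). \tag{3.4}$$

*Proof.* Since $|z(\tau)|\ge|z(t)|-\ell(\tau-t)$ for $\tau\ge t$, we have

$$\frac{\gamma}{3\ell}|z(t)|^3\le\gamma\int_t^{\infty}|z|^2\,d\tau\le\lim_{\tau\to\infty}x(\tau)\cdot p(\tau)-x(t)\cdot p(t).$$

The limit exists and is finite because $x\cdot p$ is nondecreasing and bounded. The right side therefore tends to $0$ as $t\to+\infty$. Hence $z(t)\to0$, the limit is $0$, and (3.4) follows. ∎

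Call a solution over $[0,+\infty)$ *confined* if it stays in $B$. The zero solution is an example. Put $C=6N/\sigma$.

**Corollary 1.** *Any two confined solutions satisfy*

$$|\Delta z(t)|^3\le-C\,\Delta x(t)\cdot\Delta p(t)\le-C\,\Delta x(0)\cdot\Delta p(0)\quad\text{for }t\ge0, \tag{3.5}$$

*and every confined solution tends to $0$.*

*Proof.* By (3.3), Proposition 4 applies to $\Delta z$ with $\ell=2N$ and $\gamma=\sigma$. For the last assertion, compare with the zero solution. ∎

**Corollary 2.** *A confined solution $z$ is transversal. Any transversal solution $z'$ with $x'(0)=x(0)$ or $p'(0)=p(0)$ coincides with $z$.*

*Proof.* Corollary 1 gives $z(t)\to0$ and $x\cdot p\le0$. By Proposition 2, $x$ and $p$ are tempered, and $e^{-\rho t}x\cdot p$ is monotone and summable. Hence it tends to $0$.

The arcs $x'$ and $p'$ are also tempered, by Proposition 2(b). Consider

$$\theta(t)=e^{-\rho t}\Delta x\cdot\Delta p=e^{-\rho t}x'\cdot p'+e^{-\rho t}(x\cdot p-x\cdot p'-x'\cdot p).$$

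The first term on the right tends to $0$, and the second is summable by Proposition 2(c). So $\theta$ tends to $0$ along a sequence $t_k\to+\infty$. But $\theta(0)=0$, and $\theta$ is nondecreasing by (3.2). Thus $\theta\equiv0$, and the strict case of (3.2) forces $z'=z$. ∎

## 4. Existence of Confined Solutions

**Proposition 5.** *There is $\delta>0$ such that every vector of norm less than $\delta$ occurs as $x(0)$ for some confined solution, and as $p(0)$ for some confined solution.*

*Proof.* We use only that $F$ has nonempty convex values and compact graph on $B$, and that, by (3.3),

$$[z,\xi]\ge\sigma|z|^2\quad\text{for }z\in B,\ \xi\in F(z). \tag{4.1}$$

These properties survive the interchange of the two components. It therefore suffices to prescribe $x(0)=a$. Assume $|a|\le N$.

Let $\pi$ be the radial projection onto $B$, let $E(x,p)=(-x,p)$, and consider

$$\dot z\in Ez+G(z),\qquad\text{where }G(z)=F(\pi z)-E\pi z. \tag{4.2}$$

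In $B$, this is the original system. The multifunction $G$ has nonempty convex values and closed graph, and it is bounded by $N$. In particular, it is upper semicontinuous.

*A bounded solution of* (4.2). In the Hilbert space $L^2([0,+\infty),e^{-t}dt;R^{2n})$, let $W$ be the convex set of functions $w=(w_1,w_2)$ with $|w(t)|\le N$ a.e. In the weak topology, $W$ is compact and metrizable. For $w\in W$, define $z_w=(x_w,p_w)$ by

$$x_w(t)=e^{-t}a+\int_0^te^{\tau-t}w_1(\tau)\,d\tau,\qquad p_w(t)=-\int_t^{\infty}e^{t-\tau}w_2(\tau)\,d\tau.$$

Then $\dot z_w=Ez_w+w$ and $x_w(0)=a$. Also $|x_w|\le N$ and $|p_w|\le N$, and for each $t$ the map $w\mapsto z_w(t)$ is weakly continuous. Define the convex sets

$$\Gamma(w)=\{\eta\in W\mid\eta(t)\in G(z_w(t))\text{ a.e.}\}.$$

We need the following closure property. Suppose $\eta^k\to\eta$ weakly in $W$, $z^k\to z$ pointwise, and $\eta^k(t)\in G(z^k(t))$ a.e. Then $\eta(t)\in G(z(t))$ a.e.

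To see this, use Mazur's lemma to choose convex combinations of $\eta^k,\eta^{k+1},\dots$ converging to $\eta$ in norm, and hence almost everywhere along a subsequence. For almost every $t$ and every $\varepsilon>0$, upper semicontinuity puts $\eta^k(t)$ in the closed $\varepsilon$-neighborhood of $G(z(t))$ for all large $k$. This neighborhood is closed and convex, so it contains $\eta(t)$, as required.

The closure property shows that $\Gamma$ has closed graph. It also shows that $\Gamma(w)$ is nonempty: take $z^k(t)=z_w(\lfloor kt\rfloor/k)$, choose step functions $\eta^k(t)\in G(z^k(t))$, and extract a weakly convergent subsequence.

The Kakutani–Fan–Glicksberg theorem now gives $w\in\Gamma(w)$. The arc $z=z_w$ solves (4.2), with $|z|\le2N$ and $|\dot z|\le3N$.

*Confinement.* Along this arc, $\pi z=\lambda z$ with $r/(2N)\le\lambda(t)\le1$. Hence

$$\dot z=\xi+(1-\lambda)Ez\quad\text{with }\xi\in F(\lambda z).$$

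Since $[z,Ez]=0$, (4.1) gives

$$\frac{d}{dt}\,x\cdot p=\lambda^{-1}[\lambda z,\xi]\ge\lambda\sigma|z|^2\ge\gamma|z|^2,\qquad\text{where }\gamma=\frac{\sigma r}{2N}.$$

By Proposition 4,

$$|z(t)|^3\le\frac{9N}{\gamma}\,|a|\,|p(0)|\le\frac{9N^2}{\gamma}\,|a|\quad\text{for all }t\ge0.$$

If $|a|<\delta=\min\{N,\gamma r^3/(9N^2)\}$, then $z$ stays in $B$ and is a confined solution of (1.5). ∎

*Proof of Theorem 1.* Let $S$ be the set of initial points of confined solutions. For two points $(a,b)$ and $(a',b')$ of $S$, (3.5) at $t=0$ bounds both $|\Delta a|^3$ and $|\Delta b|^3$ by $C|\Delta a||\Delta b|$. Hence

$$|\Delta b|^2\le C|\Delta a|,\qquad|\Delta a|^2\le C|\Delta b|. \tag{4.3}$$

Each of the projections $(a,b)\mapsto a$ and $(a,b)\mapsto b$ is therefore a homeomorphism of $S$ onto its image. By Proposition 5, both images contain the open ball $D$ of radius $\delta$ about $0$.

For $0<\varepsilon\le\delta$, put

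$$S_\varepsilon=\{(a,b)\in S\mid-C\,a\cdot b<\varepsilon^3\},$$

and let $U_+$ and $V_+$ be its two projections. The set $S_\varepsilon$ contains the origin and is relatively open in $S$. By (3.5), applied with the zero solution, its points have norm less than $\varepsilon$. Thus $U_+$ and $V_+$ lie in $D$ and are relatively open in sets containing $D$, so they are open. They shrink to $0$ with $\varepsilon$, and they lie in $U$ and $V$ because $S\subset B$. By (4.3), $S_\varepsilon$ is the graph of a homeomorphism of $U_+$ onto $V_+$.

By Corollary 2, $S\subset K_+$, and a point of $K_+$ that shares its first component with a point of $S$ equals that point. Hence

$$K_+\cap(U_+\times V_+)=S_\varepsilon.$$

The same corollary shows that the confined solution from a point of $S_\varepsilon$ is the only transversal one. It tends to $0$ by Corollary 1. It stays in $S$ because its tails are confined, and then in $S_\varepsilon$ by (3.5). ∎

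## 5. Reversal of Time

*Proof of Theorem 3.* Put $\tilde L(x,v)=L(x,-v)$ and $\tilde\rho=-\rho$. Then $\tilde H(x,p)=H(x,-p)$ and $\tilde M(p,s)=M(-p,s)$, and the curvature assumption holds on $U\times(-V)$. The substitution

$$\tilde x(t)=x(-t),\qquad\tilde p(t)=-p(-t)$$

matches solutions of (1.5) over $(-\infty,0]$ with solutions of the new system over $[0,+\infty)$. It preserves transversality and the two integrals. Consequently

$$K_-=\{(a,b)\mid(a,-b)\in\tilde K_+\},\qquad f_-(a)=\tilde f_+(a),\qquad g_-(b)=\tilde g_+(-b).$$

Theorems 1 and 2 for the new system give everything except the last assertion.

The origin clearly belongs to $K_+\cap K_-$. Through any point of this set there passes a solution over the whole line along which $e^{-\rho t}x\cdot p$ tends to $0$ at both ends. Apply (3.2) to this solution and the zero solution. The function $e^{-\rho t}x\cdot p$ is nondecreasing, hence constant, and the strict case of (3.2) makes the solution vanish. ∎

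The treatment of $(-\infty,0]$ in [12] uses its Proposition 2′, by which a finite cost implies $e^{-\rho t}x(t)\to0$ as $t\to-\infty$. A handwritten note in the margin of the reprint points out that this fails for a quadratic Lagrangian and the arc $x(t)=e^{3\rho t/4}$. The proof above does not need that proposition, so Theorems 1′ and 2′ of [12] hold as stated.

## 6. A Complementary Estimate

For the neighborhoods constructed in Section 4, (4.3) says that $\nabla f_+$ and $\nabla g_+$ are Hölder continuous with exponent $\frac12$. No larger exponent works for all the problems considered here.

**Example.** Take $n=1$, $\rho=0$ and $L(x,v)=\frac12v^2+\frac12x^2+|x|$, so that

$$H(x,p)=\tfrac12p^2-\tfrac12x^2-|x|.$$

The curvature assumption holds with $\alpha=\beta=1$. Given $a>0$, choose $T>0$ with $\cosh T=1+a$. The arc

$$x(t)=\cosh(T-t)-1,\qquad p(t)=-\sinh(T-t)\qquad(0\le t\le T),$$

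continued by $(0,0)$ for $t\ge T$, is a transversal solution. Hence $\nabla f_+(a)=(a^2+2a)^{1/2}$ for small $a>0$.

In this example both $(0,0)$ and $(\cosh t-1,\sinh t)$ are solutions starting at the origin. Thus (1.5) need not define a flow, and retract arguments that presuppose one, such as those of [7], do not apply directly.
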